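\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{result}[theorem]{Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opn}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Field}{\mathsf{Field}}
\newcommand{\G}{\mathsf{G}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
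\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Lip}{Lip}

\title{Learning and testing two-body quantum Hamiltonians\\ in operator norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning and testing an $n$-qubit Hamiltonian $H$ with arbitrary two-body interactions, in operator norm, from queries to $e^{-iHt}$. The only promise is that the absolute values of the coefficients at each qubit sum to at most $1$. The interaction graph is unknown and may be complete.
\begin{enumerate}
\item \textbf{Learning}: With $\poly(\log n,1/\eps)$ queries one can learn $H$ to operator-norm error $\eps n$, and simultaneously to error $\eps|V|$ on every set $V$ of qubits. Earlier guarantees for this class cost $\poly(n)$. Each experiment prepares a product state, evolves it once for a short time and measures single qubits.
\item \textbf{Testing and prediction}: At the same cost, every property of such Hamiltonians can be tolerantly tested in operator norm. The learned model gives the free energy density at all temperatures, and the constant-time dynamics of macroscopic observables from all initial states.
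\item \textbf{An exponential advantage from adaptivity}: A learner with one round of parallel queries needs total evolution time $\Omega(\sqrt n)$, even with unlimited quantum memory. A constant number $r$ of rounds requires time $\Omega(n^{1/(2r)})$. A similar separation holds for testing.
\item \textbf{Both hypotheses are needed}: Learning requires time $\Omega(\sqrt n)$ if three-body terms are allowed, or if the promise is weakened to $\opn{H}\le n$.
\end{enumerate}
The algorithm runs a power method on the error of its current model, and uses the device to multiply vectors by the coupling matrix. This amplifies collective effects of couplings that are individually far below the shot noise.
\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

One learns the Hamiltonian of a device in order to predict what the device does: how low its energy can go, how it behaves in equilibrium, and how a given state evolves. For large devices, the number of experiments should grow slowly with the number of qubits $n$.

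Two kinds of guarantee are known at such a cost for local Hamiltonians with no geometric structure. If the total coupling at each qubit is bounded, every Pauli coefficient can be estimated to constant additive error in evolution time $O(\log n)$~\cite{BLMT,LTW}. If instead $\opn H\le1$, Arunachalam, Dutt and Escudero Guti\'errez~\cite{ADE} showed that the vector of coefficients can be learned in $\ell_2$ norm with a number of queries independent of $n$, or with an additional factor $\log n$ in the absence of quantum memory. They also gave testers with $n$-independent complexity in that norm.

Neither guarantee controls the energy of a given state. Consider the Curie--Weiss model with an unknown sign pattern $v\in\{\pm1\}^n$,
\begin{equation}\label{eq:CW}
H_v=\frac1n\sum_{i<j}v_iv_jZ_iZ_j .
\end{equation}
Each coefficient has size $1/n$, and the coefficient vector of the normalized Hamiltonian $H_v/n$ has $\ell_2$ norm below $1/n$. In both senses the zero Hamiltonian is a correct answer. Yet $H_v$ has states of energy about $n/2$, and $-H_v$ has a thermal phase transition. Many weak couplings with a large joint effect are typical of long-range systems, such as trapped ions and atoms in cavities~\cite{Defenu}.

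The distance that controls all energies is the operator norm. Existing learners reach it by estimating each coefficient so precisely that the errors can be added up~\cite{Abbas,MBSR,LTW}. This is cheap when every qubit has few significant neighbours, and costs $\poly(n)$ in general. We therefore ask:
\begin{quote}\centering
\emph{Can a Hamiltonian with arbitrary interactions be learned in operator norm\\ from polylogarithmically many experiments?}
\end{quote}
The answer is yes for two-body interactions, provided that the experiments are chosen adaptively. For three-body interactions, polynomial evolution time is necessary.

\subsection{Problem statement}

Let $H=\sum_P\lambda_PP$ be a traceless $n$-qubit Hamiltonian, expanded in Pauli strings. It is \emph{$k$-local} if each string that appears acts on at most $k$ qubits. Its \emph{strength} is
\[
\max_{i\in[n]}\ \sum_{P:\ i\in\supp P}|\lambda_P| .
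\]
Bounded strength is the normalization used in~\cite{BLMT,MBSR,LTW}. Lattice models, mean-field models, and power-law models with the usual Kac rescaling all satisfy it. Strength at most $1$ implies $\opn H\le n$, so we measure errors per qubit:
\[
d(H,H')=\frac1n\opn{H-H'} .
\]
Thus $d(H,H')\le\eps$ means that $H$ and $H'$ assign the same energy density, up to $\eps$, to every state.

A \emph{query} is one application of $U(t)=e^{-iHt}$, and the \emph{total evolution time} is the sum of $|t|$ over all queries. A \emph{property} is any set $\mathcal H$ of $n$-qubit Hamiltonians.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
Let $H$ be an unknown traceless $k$-local Hamiltonian of strength at most $1$.
\begin{problem}[Learning in operator norm]\label{prob:learn}
Output a classical description of $\widetilde H$ with $d(H,\widetilde H)\le\eps$.
\end{problem}
\begin{problem}[Tolerant testing in operator norm]\label{prob:test}
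Given a property $\mathcal H$, distinguish $d(H,\mathcal H)\le\eps_1$ from $d(H,\mathcal H)\ge\eps_2$.
\end{problem}
\end{minipage}}

\subsection{Summary of results}

Table~\ref{tab:summary} collects our bounds. A \emph{round} is a batch of queries made in parallel.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
& \textbf{Learning} & \textbf{Testing} (hardest property)\\
\midrule
$k=2$, adaptive & $\polylog n$ (Theorem~\ref{thm:main}) & $\polylog n$ (Corollary~\ref{cor:test})\\
$k=2$, $r=O(1)$ rounds & $\Omega(n^{1/(2r)})$ (Theorem~\ref{thm:lblearn}) & $\Omega(n^{1/(2r+2)})$ (Theorem~\ref{thm:lbtest})\\
$k\ge3$, adaptive & $\Omega(n^{k/2-1})$ (Theorem~\ref{thm:kbody}) & $\Omega(n^{k/2-1})$ (Theorem~\ref{thm:kbody})\\
\bottomrule
\end{tabular}
\caption{Total evolution time for constant $k$ and small constant error. The upper bounds also hold for the number of queries.}\label{tab:summary}
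\end{table}

\begin{enumerate}
\item[$(i)$] The upper bounds assume nothing about degree, sparsity, decay, rank or signs. The Hamiltonian may have $\Theta(n^2)$ unrelated, non-commuting terms, although the algorithm collects only $n\polylog n$ bits.
\item[$(ii)$] The algorithm uses no quantum memory, no entangling gates, no control during the evolution and no time reversal. The lower bounds allow arbitrary quantum operations between rounds, as well as negative times.
\item[$(iii)$] The classical running time of the learner is $n^2\poly(\log n,1/\eps)$. Computing a ground energy or a distance to a property from its output may still be computationally hard.
\end{enumerate}

\subsection{Results}

\paragraph{Learning.} Our main result is the following.

\begin{result}
Problem~\ref{prob:learn} for $k=2$ can be solved with $\poly(\log n,1/\eps)$ queries and total evolution time.
\end{result}

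The formal statement is Theorem~\ref{thm:main}. Collect the two-body coefficients in a $3n\times3n$ matrix $J$. It is enough to approximate $J$ in operator norm. Each qubit precesses in the field created by the others, so an experiment on a product state with polarizations $x$ gives an estimate of $Jx$. The entries of $x$ must be bounded, and every entry of the answer carries noise of order one. For $H_v$ and a random $x$, the signal is only of order $n^{-1/2}$ per entry.

The algorithm has three ingredients. First, we show that the noise is of order one along any fixed unit vector, even though the evolution entangles all the qubits. A weak signal spread over many qubits can therefore be amplified by feeding each answer back as the next input.

Second, we apply this amplification to the difference between $J$ and the current model. Some coordinates of the iterates may grow too large to be prepared as polarizations, and we discard them. A log-convexity inequality shows that, on the surviving columns, the model is already accurate in operator norm. Each discarded column comes with a bounded vector on which it makes a noticeable error.

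Third, we use these vectors for multiplicative updates of the model. After polylogarithmically many updates, at least half of the columns survive. We fix those columns and continue with the others.

\paragraph{Testing and prediction.} An operator-norm approximation answers many questions at once.

\begin{result}
For $k=2$, Problem~\ref{prob:test} can be solved for every property with $\poly(\log n,1/(\eps_2-\eps_1))$ queries. One run of the learner also determines, to error $\eps$, the ground energy density and the free energy density at every temperature. It determines the average magnetization at time $t$ to error $\eps e^{4|t|}$, for every initial state.
\end{result}

These statements are Corollaries~\ref{cor:test} and~\ref{cor:predict}. Some promise is needed for testing: for unrestricted Hamiltonians, Bluhm, Caro and Oufkir~\cite{BCO} showed that testing locality in operator norm takes exponentially many queries in the incoherent model.

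\paragraph{Lower bounds.} In~\cite{ADE}, adaptivity is described as a way to save constant factors in learning, and its value for testing is left as an open direction. In operator norm the saving is exponential for both tasks.

\begin{result}
For $k=2$, one-round algorithms need total evolution time $\Omega(\sqrt n)$ for learning and $\Omega(n^{1/4})$ for testing. Polylogarithmic time requires $\Omega(\log n/\log\log n)$ rounds. Every learner needs time $\Omega(\log n)$.
\end{result}

Theorems~\ref{thm:lblearn} and~\ref{thm:lbtest} prove this for the family~\eqref{eq:CW}. We regard the state of the algorithm as a function of $v$, and show that a round of duration $T$ multiplies one plus its total influence by at most $(1+3T)^2$. Section~\ref{sec:hyp} shows that neither hypothesis on $H$ can be dropped.

\paragraph{Direct comparison to previous work.} Table~\ref{tab:compare} lists the cost of solving Problem~\ref{prob:learn} from the stated guarantees of earlier algorithms. At the listed cost, those algorithms control the $\ell_1$ error of the coefficients, which is more than we ask. The protocols of~\cite{MBSR,LTW} use one round, so by Theorem~\ref{thm:lblearn} no sharper analysis can bring them below $\sqrt n$.

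\begin{table}[H]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Guarantee used & Time & Experiments\\
\midrule
\cite{Abbas} & operator norm, with $\Theta(n^2)$ terms & $\widetilde O(n^3)$ & interleaved control\\
\cite{BLMT} & $\ell_\infty$ error $O(\eps/n)$ & $\widetilde O(n^2)$ & interleaved control\\
\cite{MBSR,LTW} & $\ell_1$ error $\eps$ at each qubit & $\widetilde O(n^2)$ & product states, one round\\
Theorem~\ref{thm:main} & operator norm & $\polylog n$ & product states, adaptive\\
\bottomrule
\end{tabular}
\caption{Total evolution time for Problem~\ref{prob:learn} with $k=2$ and constant $\eps$.}\label{tab:compare}
\end{table}

The closest classical result is due to Jambulapati, Shiragur and Sidford~\cite{JSS}. They recover a spectral approximation of a graph from polylogarithmically many adaptive products with its Laplacian. Our couplings have arbitrary signs, our inputs are bounded entrywise, and the noise in a product can exceed the signal by a factor of nearly $\sqrt n$.

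Several of our tools have precedents. Estimating a generator by interpolation in time comes from~\cite{SMDWB} and is also used in~\cite{MBSR}. Concentration after a short evolution is known for bounded-degree systems~\cite{WA}; we prove a weighted version with no degree bound. Hardt and Price~\cite{HP} showed that the power method tolerates noise that is small along the leading eigenvectors. Discarding columns to obtain a small operator norm is the theme of the Kashin--Tzafriri theorem; see~\cite{Tropp}. Our update is the exponentiated gradient method~\cite{KW}, with row and column normalization as in~\cite{HW}. The lower bound on rounds is analogous to classical query bounds for principal component analysis~\cite{SER}.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \textbf{Exponents.} Our bound is $O(\eps^{-8}\log^{18}(n/\eps))$, while the lower bound is $\Omega(\log n)$. We have not optimized the exponents, and the improvement over earlier algorithms is asymptotic. Do $O(\log^2n)$ queries suffice for constant $\eps$?
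\item \textbf{Higher locality.} For $k\ge3$ the evolution time is polynomial in $n$, but we do not determine the exponent.
\item \textbf{Spin glasses.} Theorem~\ref{thm:SK} rules out fast learning for random couplings of size $n^{-1/2}$. Which properties of those systems can still be tested in polylogarithmic time?
\item \textbf{Open systems.} Is there an analogue of Theorem~\ref{thm:main} for two-body Lindbladians?
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

Assume $n\ge2$, put $N=3n$, and identify $[N]$ with the pairs $\mu=(i,a)\in[n]\times\{1,2,3\}$. We write $\sigma_{(i,a)}$ for the Pauli matrix $X$, $Y$ or $Z$ on qubit $i$, according to $a$. A traceless $2$-local Hamiltonian has a unique expression
\[
H=H(h,J):=\sum_\mu h_\mu\sigma_\mu+\frac12\sum_{\mu,\nu}J_{\mu\nu}\sigma_\mu\sigma_\nu ,
\]
where $h\in\R^N$ and $J$ is real symmetric with vanishing $3\times3$ diagonal blocks. For $V\subseteq[n]$, let $H|_V$ be the sum of the Pauli terms supported inside $V$.

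The standard basis vectors of $\R^N$ are $e_j$, and $\Pi_S$ is the projection onto the coordinates in $S$. A real matrix is \emph{admissible} if every row and every column has $\ell_1$ norm at most $1$. By Schur's test, an admissible matrix has operator norm at most $1$. If $H$ has strength at most $1$, then $J$ is admissible.

\begin{fact}\label{fact:op}
For every $V\subseteq[n]$ we have $\opn{H(h,J)|_V}\le3|V|\,\big(\norm h_\infty+\tfrac12\opn J\big)$.
\end{fact}
\begin{proof}
For vectors $\psi_\mu,\psi'_\nu$ in a Hilbert space, the identity $\opn{J\otimes I}=\opn J$ gives
\begin{equation}\label{eq:CS}
\Big|\sum_{\mu,\nu}J_{\mu\nu}\ip{\psi_\mu}{\psi'_\nu}\Big|\le\opn J\Big(\sum_\mu\norm{\psi_\mu}^2\Big)^{1/2}\Big(\sum_\nu\norm{\psi'_\nu}^2\Big)^{1/2}.
\end{equation}
Given a unit vector $\psi$, take $\psi_\mu=\psi'_\mu=\sigma_\mu\psi$ for the $3|V|$ indices on $V$, and zero otherwise. This bounds the two-body part. The triangle inequality bounds the one-body part.
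\end{proof}

\subsection{Necessary subroutines}

We estimate derivatives with the standard Chebyshev formula.

\begin{fact}\label{fact:cheb}
Let $\ell\ge1$ and $t_j=(1-\cos(j\pi/\ell))/16\in[0,1/8]$ for $0\le j\le\ell$. There are explicit reals $\alpha_j$ with $\sum_j|\alpha_j|=16\ell^2$ such that $q'(0)=\sum_j\alpha_jq(t_j)$ for all polynomials $q$ of degree at most $\ell$.
\end{fact}
\begin{proof}
Let $\alpha_j$ be the derivative at $0=t_0$ of the $j$th Lagrange basis polynomial. Its sign is $(-1)^{j+1}$. Apply the formula to $q(t)=T_\ell(1-16t)$, where $T_\ell$ is the Chebyshev polynomial. Since $q(t_j)=(-1)^j$ and $q'(0)=-16\ell^2$, we get $\sum_j|\alpha_j|=16\ell^2$.
\end{proof}

\subsection{Concentration inequalities}

\begin{fact}[{\cite[Proposition 2.5.2 and Theorem 2.6.3]{Ver}}]\label{fact:subg}
There is a constant $c_0>0$ with the following property. Let $Z_1,\dots,Z_K$ be independent centered random variables with $\E Z_i^{2p}\le(pb^2)^p$ for all integers $p\ge1$. Then for all $\beta\in\R^K$ and $s>0$,
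\[
\Pr\Big[\Big|\sum_i\beta_iZ_i\Big|>s\Big]\le2\exp\Big(-\frac{c_0s^2}{b^2\norm\beta_2^2}\Big).
\]
\end{fact}

We also use that a standard Gaussian $g$ satisfies $\Pr[|g|>s]\le2e^{-s^2/2}$ and $\Pr[|g|\ge1]\ge0.31$.

\section{Technical results}

\subsection{Structural lemma for short-time evolution}

We first show that a weighted sum of single-site observables, measured after a short evolution of a product state, concentrates like a sum of independent variables. The sites may have any finite dimension.

\begin{lemma}\label{lem:conc}
Let $H=\sum_XH_X$, where $H_X$ is Hermitian and acts on a set $X$ of one or two sites, and $\sum_{X\ni i}\opn{H_X}\le1$ for every site $i$. Let $O=\sum_iO_i$, where $O_i$ is Hermitian, acts on site $i$, and has $\opn{O_i}\le w_i$. Write $O(t)=e^{iHt}Oe^{-iHt}=\sum_{m\ge0}t^mO^{(m)}$.
\begin{enumerate}
\item[$(a)$] $\opn{O^{(m)}}\le2^m\norm w_1$ for all $m$.
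\item[$(b)$] If $\phi=\bigotimes_i\phi_i$ is a product of unit vectors and $|t|\le1/8$, then for all integers $p\ge1$,
\[
\big\lVert\big(O(t)-\ip\phi{O(t)\phi}\big)^p\phi\big\rVert\le\big(12\sqrt p\,\norm w_2\big)^p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Expansion in chains.} A \emph{chain} of length $m$ is a sequence $\Gamma=(i,X_1,\dots,X_m)$ in which each $X_l$ meets $\{i\}\cup X_1\cup\dots\cup X_{l-1}$. Its support is $\{i\}\cup X_1\cup\dots\cup X_m$, which has at most $m+1$ sites. Its weight is $\omega(\Gamma)=w_i\prod_l\opn{H_{X_l}}$.

Up to a phase, $m!\,O^{(m)}$ is the sum over chains of the commutators $[H_{X_m},\dots,[H_{X_1},O_i]\dots]$. Each acts on $\supp\Gamma$ and has norm at most $2^m\omega(\Gamma)$. The one-step extensions of $\Gamma$ have total weight at most $(m+1)\omega(\Gamma)$. So the chains of length $m$ have total weight at most $m!\norm w_1$, which proves $(a)$.

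Let $a^{(m)}_j$ be the total weight of the chains of length $m$ whose support contains $j$. Define $G_{jl}=\opn{H_{\{j,l\}}}$ for $j\ne l$, and $G_{jj}=0$. If an extension of $\Gamma$ contains $j$, then either $\Gamma$ already contains $j$, or the new set is $\{j,l\}$ with $l\in\supp\Gamma$. Hence, entrywise,
\[
a^{(m+1)}\le(m+1)a^{(m)}+Ga^{(m)} .
\]
Since $G$ is admissible and $a^{(0)}=w$, it follows that $\norm{a^{(m)}}_2\le(m+1)!\,\norm w_2$.

Put $A_m=t^m\big(O^{(m)}-\ip\phi{O^{(m)}\phi}\big)$. Centering each commutator separately gives $A_m=\sum_\Gamma A_\Gamma$, where $A_\Gamma$ acts on $\supp\Gamma$, has $\ip\phi{A_\Gamma\phi}=0$, and has norm at most $2\cdot4^{-m}\omega(\Gamma)/m!$. Thus the vector $b^{(m)}_j=\sum_{\Gamma:\,j\in\supp\Gamma}\opn{A_\Gamma}$ satisfies
\begin{equation}\label{eq:b}
\norm{b^{(m)}}_2\le2(m+1)4^{-m}\norm w_2 .
\end{equation}

\textbf{Counting excitations.} Let $Q_j=I-|\phi_j\rangle\langle\phi_j|$ on site $j$. Let $\mathcal K_q$ be the span of the eigenvectors of $\sum_jQ_j$ with eigenvalue at most $q$. Then $\phi\in\mathcal K_0$, and $A_m$ maps $\mathcal K_q$ into $\mathcal K_{q+m+1}$.

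For $P=\prod_{j\in\supp\Gamma}(I-Q_j)$ we have $PA_\Gamma P=0$, so $A_\Gamma=(I-P)A_\Gamma+PA_\Gamma(I-P)$. Also $\norm{(I-P)\psi}\le\sum_{j\in\supp\Gamma}\norm{Q_j\psi}$ for every $\psi$. Summing over $\Gamma$ and using Cauchy--Schwarz, for unit vectors $\psi,\psi'\in\mathcal K_q$ we obtain
\begin{equation}\label{eq:form}
|\ip{\psi'}{A_m\psi}|\le\sum_jb^{(m)}_j\big(\norm{Q_j\psi'}+\norm{Q_j\psi}\big)\le2\sqrt q\,\norm{b^{(m)}}_2 .
\end{equation}

Fix $m_1,\dots,m_p$ and let $q=p+\sum_lm_l$. Every partial product $A_{m_l}\cdots A_{m_1}\phi$ lies in $\mathcal K_q$, and $q^{p/2}\le p^{p/2}e^{\sum_lm_l/2}$. So \eqref{eq:b} and \eqref{eq:form} give
\[
\norm{A_{m_p}\cdots A_{m_1}\phi}\le\prod_{l=1}^p4\sqrt p\,(m_l+1)(\sqrt e/4)^{m_l}\norm w_2 .
\]
Summing over $m_1,\dots,m_p$ proves $(b)$, because $\sum_m(m+1)(\sqrt e/4)^m=(1-\sqrt e/4)^{-2}<3$.
\end{proof}

\subsection{Multiplying by the coupling matrix}

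From here to the end of Section~\ref{sec:learn}, $H=H(h,J)$ has strength at most $1$. Algorithm~\ref{alg:probe} is the only quantum experiment that we use.

\begin{algorithm}[H]
\caption{One experiment}\label{alg:probe}
\textbf{Input:} $x\in[-1,1]^N$ and a time $t\in[0,1/8]$
\begin{algorithmic}[1]
\For{each qubit $i$, independently}
\State Choose a uniformly random cyclic shift $(a,b,c)$ of $(1,2,3)$
\State Toss a fair coin to make $i$ a \emph{source} or a \emph{sensor}
\State Source: prepare an eigenstate of $\sigma_{(i,a)}$ with a random eigenvalue $s_i$ of mean $x_{(i,a)}$
\State Sensor: prepare an eigenstate of $\sigma_{(i,b)}$ with a uniformly random eigenvalue $s_i$
\EndFor
\State Apply $U(t)$
\State For each sensor $i$, measure $\sigma_{(i,c)}$, call the outcome $o_i$, and set $W_{(i,a)}=s_io_i$
\end{algorithmic}
\textbf{Output:} $W\in\{-1,0,1\}^N$, with all unassigned entries equal to $0$
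\end{algorithm}

\begin{lemma}\label{lem:field}
Let $\tau,\delta_0\in(0,1/2)$. There is a procedure $\Field$ which, given $x\in[-1,1]^N$, returns $Jx+\xi$, where
\[
\Pr\big[\,|\ip w\xi|>\tau\norm w_2\,\big]\le\delta_0\qquad\text{for every fixed }w\in\R^N .
\]
It runs Algorithm~\ref{alg:probe} $O\big(\tau^{-2}\log^4(n/\tau)\log(1/\delta_0)\big)$ times, with $\Omega(\log^{-2}(n/\tau))\le t\le1/8$. The vector $h$ can be estimated with the same guarantee and cost.
\end{lemma}

\begin{proof}
Let $f_x(t)=\E W$.

\textbf{The mean.} Put $E_a=h_{(i,a)}+\sum_\nu J_{(i,a),\nu}\sigma_\nu$, an operator on the qubits other than $i$. For a cyclic shift $(a,b,c)$, the Heisenberg derivative of $\sigma_{(i,c)}$ at time $0$ is $2E_a\sigma_{(i,b)}-2E_b\sigma_{(i,a)}$. Averaged over the random choices, $\sigma_\nu$ has initial expectation $x_\nu/6$. Qubit $i$ is a sensor with a given shift with probability $1/6$, independently of the other qubits. Therefore
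\[
f_x(0)=0,\qquad f_x'(0)=\tfrac13h+\tfrac1{18}Jx .
\]
So $h=3f_0'(0)$ and $Jx=18(f_x'(0)-f_0'(0))$. After changing $\tau$ and $\delta_0$ by constant factors, it suffices to estimate $f_x'(0)$ with the stated guarantee.

\textbf{The fluctuations.} For the analysis only, attach to each qubit a register that purifies its random choices, and treat the pair as one site. The input is then a product vector. The variable $\ip wW$ is distributed as the outcome of measuring $\sum_iO_i$ after the evolution. Here $O_i$ equals $w_{(i,a)}s_i\sigma_{(i,c)}$ when the register records a sensor with choices $(a,b,c)$ and $s_i$, and equals $0$ when it records a source. We have $\opn{O_i}\le\max_a|w_{(i,a)}|$, so Lemma~\ref{lem:conc}$(b)$ gives
\begin{equation}\label{eq:mom}
\E\,\ip w{W-f_x(t)}^{2p}\le\big(144\,p\norm w_2^2\big)^p .
\end{equation}

\textbf{The estimator.} By Lemma~\ref{lem:conc}$(a)$ with $w=e_\mu$, each coordinate of $f_x$ is within $4^{-\ell}$ of its degree-$\ell$ Taylor polynomial on $[0,1/8]$. Fact~\ref{fact:cheb} then gives
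\[
\Big\lVert\sum_{j=1}^\ell\alpha_jf_x(t_j)-f_x'(0)\Big\rVert_2\le16\ell^24^{-\ell}\sqrt N\le\tau/2
\]
for some $\ell=O(\log(n/\tau))$. Output $\sum_{j=1}^\ell\alpha_j\overline W_j$, where $\overline W_j$ is the average of $K_j=\lceil K|\alpha_j|/(16\ell^2)\rceil$ independent runs at time $t_j$. This takes at most $K+\ell$ runs, and $\sum_j\alpha_j^2/K_j\le(16\ell^2)^2/K$. By \eqref{eq:mom} and Fact~\ref{fact:subg}, some $K=O(\ell^4\tau^{-2}\log(1/\delta_0))$ makes the fluctuation along $w$ at most $\tau\norm w_2/2$, except with probability $\delta_0$.
\end{proof}

The procedure does not need to know $w$. We will apply the lemma to directions that depend on the unknown matrix $J$.

\subsection{The pruned power method}

The norms of the iterates of a symmetric matrix form a log-convex sequence. This remains true if nested projections are inserted between the multiplications.

\begin{lemma}\label{lem:convex}
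Let $C$ be real symmetric, let $S_0\supseteq\dots\supseteq S_{q-1}$, and let $u_q$ be a unit vector supported on $S_{q-1}$. Define $u_l=\Pi_{S_l}Cu_{l+1}$ for $l=q-1,\dots,0$. Then $\norm{u_l}_2\le\norm{u_0}_2^{1-l/q}$ for $0\le l<q$.
\end{lemma}
\begin{proof}
For $0<l<q$, the vector $u_l$ is supported on $S_l$ and $u_{l+1}$ is supported on $S_{l-1}$. Hence
\[
\norm{u_l}_2^2=\ip{u_l}{Cu_{l+1}}=\ip{Cu_l}{u_{l+1}}=\ip{u_{l-1}}{u_{l+1}}\le\norm{u_{l-1}}_2\norm{u_{l+1}}_2 .
\]
If $u_{q-1}=0$, the claim is trivial. Otherwise this inequality shows that every $u_l$ is nonzero and that $l\mapsto\ln\norm{u_l}_2$ is convex. The claim follows because $\ln\norm{u_q}_2=0$.
\end{proof}

We use this lemma twice: to limit the amplification of noise, and to turn bounded iterates into a bound on an operator norm. Given $\eta,\delta_0\in(0,1/2)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
D=\lceil\log_2N\rceil,\qquad R=\lceil3\ln(1/\delta_0)\rceil,\qquad\kappa=\sqrt{2\ln(2/\delta_0)},\\
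\Lambda=8\kappa+3,\qquad\tau=\frac{\eta^2}{12D\Lambda},\qquad\gamma=\frac{\eta^2}{\Lambda}.
\end{gathered}
\end{equation}
Write $\Field_\Lambda(x)=\Lambda\,\Field(x/\Lambda)$, where $\Field$ has parameters $\tau,\delta_0$. This call aborts the algorithm if $\norm x_\infty>\Lambda$.

\begin{algorithm}[H]
\caption{Pruned power method}\label{alg:prune}
\textbf{Input:} A set $S\subseteq[N]$, an admissible matrix $A$ with $A=A\Pi_S$, and $\eta,\delta_0\in(0,1/2)$
\begin{algorithmic}[1]
\State $S_0\gets S$
\For{stage $p=1,\dots,D$}
\State $S_p\gets S_{p-1}$
\For{each of $R$ independent trials}
\State Draw a standard Gaussian vector $z_0\in\R^N$
\For{$q=1,\dots,p$}
\State $x_q\gets\Pi_{S_{q-1}}z_{q-1}$
\State $y_q\gets\Field_\Lambda(x_q)-Ax_q$
\State $z_q\gets\eta^{-2}\big(\Pi_S\Field_\Lambda(y_q)-A^\top y_q\big)$
\EndFor
\For{$j\in S_p$ with $|z_p(j)|>2$}
\State Remove $j$ from $S_p$ and set $y^{(j)}\gets\sign(z_p(j))\,y_p/\Lambda$
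\EndFor
\EndFor
\EndFor
\end{algorithmic}
\textbf{Output:} $F=S_D$ and the vectors $y^{(j)}$ for $j\in S\setminus F$
\end{algorithm}

\begin{lemma}\label{lem:prune}
Let $B=J\Pi_S-A$. Algorithm~\ref{alg:prune} makes at most $2D^2R$ calls to $\Field$. Except with probability $O(ND^3R\,\delta_0)$, it does not abort and
\begin{enumerate}
\item[$(a)$] $\opn{B\Pi_F}\le2\eta$;
\item[$(b)$] $\norm{y^{(j)}}_\infty\le1$ and $\ip{y^{(j)}}{Be_j}\ge\gamma$ for every $j\in S\setminus F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $B/2$ is admissible, so $\opn B\le2$ and $\norm{Bx}_\infty\le2\norm x_\infty$. Put $C=\eta^{-2}B^\top B$. Let $\xi_q,\xi_q'$ be the errors of the two calls to $\Field_\Lambda$ in step $q$ of a trial. Then
\begin{equation}\label{eq:rec}
y_q=Bx_q+\xi_q,\qquad z_q=C\,\Pi_{S_{q-1}}z_{q-1}+\eta^{-2}\big(B^\top\xi_q+\Pi_S\xi'_q\big).
\end{equation}
Fix a stage $p$. For $1\le q\le p$ and $j\in S_{q-1}$, let $u_q=e_j,u_{q-1},\dots,u_0$ be the vectors of Lemma~\ref{lem:convex}, and put $\rho_q(j)=\norm{u_0}_2$. These vectors depend only on $j$, $B$ and $S_0,\dots,S_{q-1}$, so they are determined before stage $p$ begins. Unrolling \eqref{eq:rec} gives
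\begin{equation}\label{eq:unroll}
z_q(j)=\ip{u_0}{z_0}+\eta^{-2}\sum_{l=1}^q\big(\ip{Bu_l}{\xi_l}+\ip{u_l}{\xi'_l}\big).
\end{equation}

\textbf{Good events.} Think of the $R$ Gaussian vectors as drawn at the start of the stage. We require the following, for all pairs $(q,j)$ as above.
\begin{enumerate}
\item[$(i)$] Every call that is made has an error $\xi$ with $|\ip w\xi|\le\Lambda\tau\norm w_2$, for each standard basis vector $w$ and each vector $w$ paired with that error in \eqref{eq:unroll}.
\item[$(ii)$] In every trial, $\norm{z_0}_\infty\le\kappa$ and $|\ip{u_0}{z_0}|\le\kappa\rho_q(j)$.
\item[$(iii)$] If $q=p$, at least one trial has $|\ip{u_0}{z_0}|\ge\rho_p(j)$.
\end{enumerate}
These amount to $O(ND^2R)$ scalar conditions per stage. Each fails with probability at most $\delta_0$, by Lemma~\ref{lem:field} applied conditionally on the past, by the Gaussian tail bound, and by $0.69^R\le\delta_0$, respectively. Assume that all of them hold in all stages.

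By Lemma~\ref{lem:convex}, $\norm{u_l}_2\le\max\{1,\rho_q(j)\}$ for all $l$. So whenever step $q$ is completed, \eqref{eq:unroll} and $(i)$ give
\begin{equation}\label{eq:err}
|z_q(j)-\ip{u_0}{z_0}|\le3D\Lambda\tau\eta^{-2}\max\{1,\rho_q(j)\}=\tfrac14\max\{1,\rho_q(j)\}.
\end{equation}

\textbf{The iterates stay bounded.} We show by induction on $p$ that stage $p$ does not abort, and that at its end
\begin{equation}\label{eq:inv}
\rho_p(j)\le4\qquad\text{for all }j\in S_p .
\end{equation}
Consider a trial of stage $p$. We have $\norm{x_1}_\infty\le\kappa$. If step $q<p$ has been completed, then $(ii)$, \eqref{eq:err} and the induction hypothesis give $|z_q(j)|\le4\kappa+1$ for $j\in S_q$. That is, $\norm{x_{q+1}}_\infty\le4\kappa+1$. Moreover, $\norm{x_q}_\infty\le4\kappa+1$ implies $\norm{y_q}_\infty\le8\kappa+2+\Lambda\tau\le\Lambda$. Hence no call aborts.

Now suppose that $j\in S_{p-1}$ has $\rho_p(j)>4$. In the trial provided by $(iii)$, inequality \eqref{eq:err} gives $|z_p(j)|\ge\frac34\rho_p(j)>2$. So $j$ is removed, which proves \eqref{eq:inv}.

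\textbf{Proof of $(b)$.} We have just seen that $\norm{y_p}_\infty\le\Lambda$. When $j$ is removed, the number $\eta^2z_p(j)=\ip{y_p}{Be_j}+\xi'_p(j)$ has absolute value above $2\eta^2$. Since $|\xi_p'(j)|\le\Lambda\tau\le\eta^2$, we get $\ip{y^{(j)}}{Be_j}\ge\eta^2/\Lambda=\gamma$.

\textbf{Proof of $(a)$.} We may assume that $F$ is nonempty. Put $\lambda=\eta^{-2}\opn{B\Pi_F}^2$, and choose a unit vector $u_D$ supported on $F$ with $\ip{u_D}{Cu_D}=\lambda$. Define $u_{D-1},\dots,u_0$ from this vector as in Lemma~\ref{lem:convex}. Then $\norm{u_{D-1}}_2\ge\ip{u_D}{u_{D-1}}=\lambda$. Since $u_0$ depends linearly on $u_D$, \eqref{eq:inv} gives
\[
\norm{u_0}_2\le\sum_{j\in F}|u_D(j)|\,\rho_D(j)\le4\sqrt N .
\]
By Lemma~\ref{lem:convex}, $\lambda\le(4\sqrt N)^{1/D}\le4$.
\end{proof}

\section{Learning and testing without quantum memory}\label{sec:learn}

\subsection{Learning two-body Hamiltonians}

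The learner works in epochs, each of which settles at least half of the remaining columns of $J$. Its current model is the difference of two nonnegative matrices $A^+$ and $A^-$.

\begin{algorithm}[H]
\caption{Two-body Hamiltonian learner}\label{alg:learn}
\textbf{Input:} Queries to $U(t)$, and $\eps,\delta\in(0,1/2)$
\begin{algorithmic}[1]
\State Set $\eta=\eps/(17\sqrt D)$ and $\delta_0=(\eps\delta/n)^{c_1}$ for a large constant $c_1$, and use the parameters \eqref{eq:params}
\State $S\gets[N]$ and $\widehat J\gets0$
\While{$S\ne\emptyset$}\Comment{one epoch}
\State Set $A^\pm_{\mu j}\gets1/(2N)$ for $j\in S$, and $A^\pm_{\mu j}\gets0$ for $j\notin S$
\Loop
\State Run Algorithm~\ref{alg:prune} on $S$ and $A=A^+-A^-$, obtaining $F$ and the vectors $y^{(j)}$
\State If $|F|\ge|S|/2$, leave this loop
\State $A^\pm_{\mu j}\gets A^\pm_{\mu j}\exp\big(\pm\gamma y^{(j)}_\mu/2\big)$ for all $\mu\in[N]$ and $j\in S\setminus F$\label{line:update}
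\State For each row of $A^++A^-$ with sum $s>1$, divide that row of $A^+$ and $A^-$ by $s$\label{line:rows}
\State Do the same for the columns\label{line:cols}
\EndLoop
\State $\widehat J\gets\widehat J+A\Pi_F$ and $S\gets S\setminus F$
\EndWhile
\State Let $\widetilde J$ be $(\widehat J+\widehat J^\top)/2$ with its $3\times3$ diagonal blocks set to zero
\State Let $\widetilde h$ be the estimate of $h$ from Lemma~\ref{lem:field}, with precision $\eps/6$
\end{algorithmic}
\textbf{Output:} $\widetilde H=H(\widetilde h,\widetilde J)$
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $H=H(h,J)$ be an $n$-qubit $2$-local Hamiltonian of strength at most $1$. Let $\eps,\delta\in(0,1/2)$ and $L=\log(n/(\eps\delta))$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:learn} satisfies $\norm{h-\widetilde h}_\infty\le\eps/6$ and $\opn{J-\widetilde J}\le\eps/3$, and hence
\[
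\opn{H|_V-\widetilde H|_V}\le\eps|V|\qquad\text{for every }V\subseteq[n].
\]
The algorithm makes $O(L^{18}/\eps^8)$ queries, each for a time between $\Omega(L^{-2})$ and $1/8$. Each query acts on a product of Pauli eigenstates and is followed by single-qubit Pauli measurements. The classical computation takes $n^2\poly(L/\eps)$ arithmetic operations.
\end{theorem}

\begin{proof}
At the start of an epoch, $A^++A^-$ is admissible. Lines~\ref{line:rows} and~\ref{line:cols} restore this property after each update, because scaling columns down cannot increase a row sum. So every input $A$ to Algorithm~\ref{alg:prune} is admissible. Suppose for now that every call satisfies the conclusions of Lemma~\ref{lem:prune}.

\textbf{Length of an epoch.} Let $J^+$ and $J^-$ be the entrywise positive and negative parts of $J$. With the convention $0\ln0=0$, consider
\[
\Phi=\sum_{\pm}\sum_{\mu\in[N]}\sum_{j\in S}\Big(J^\pm_{\mu j}\ln\frac{J^\pm_{\mu j}}{A^\pm_{\mu j}}-J^\pm_{\mu j}+A^\pm_{\mu j}\Big).
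\]
Each summand is nonnegative. Since $J$ is admissible, initially $\Phi\le|S|(1+\ln2N)$.

Fix $j\in S\setminus F$ and write $y=y^{(j)}$. Line~\ref{line:update} changes the contribution of column $j$ by
\[
-\frac\gamma2\ip y{Je_j}+\sum_\pm\sum_\mu A^\pm_{\mu j}\big(e^{\pm\gamma y_\mu/2}-1\big)\le-\frac\gamma2\ip y{(J-A)e_j}+\frac{\gamma^2}4\le-\frac{\gamma^2}4 .
\]
The first inequality uses $e^s\le1+s+s^2$ for $|s|\le1$, and the second is Lemma~\ref{lem:prune}$(b)$. Dividing a row or column of sum $s>1$ by $s$ changes $\Phi$ by at most $\ln s-(s-1)\le0$, again because $J$ is admissible.

An update is made only if $|S\setminus F|>|S|/2$, so it lowers $\Phi$ by at least $\gamma^2|S|/8$. An epoch therefore has at most $8(1+\ln2N)/\gamma^2$ updates. We abort any epoch that exceeds this number, so that the resource bounds hold on every run.

\textbf{Correctness.} Each epoch at least halves $S$, so there are at most $D+1\le2D$ epochs. Their final sets $F$ partition $[N]$. By Lemma~\ref{lem:prune}$(a)$, the matrix $\Delta=J-\widehat J$ satisfies $\opn{\Delta\Pi_F}\le2\eta$ for each of them. Hence
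\[
\opn\Delta^2=\Big\lVert\sum_F\Delta\Pi_F\Delta^\top\Big\rVert_{\mathrm{op}}\le8D\eta^2 .
\]
Symmetrizing does not increase the norm of the error, and removing its diagonal blocks at most doubles it. So $\opn{J-\widetilde J}\le2\sqrt{8D}\,\eta\le\eps/3$. The bound on $\widetilde h$ follows from Lemma~\ref{lem:field} applied to the $N$ basis vectors. Fact~\ref{fact:op} now gives the bound for every $V$.

\textbf{Complexity and failure probability.} Algorithm~\ref{alg:prune} is called $O(D^2/\gamma^2)=O(D^4\Lambda^2/\eps^4)$ times. By a union bound, the total failure probability is $O\big(ND^7\eps^{-4}\delta_0\log^2(1/\delta_0)\big)$. This is at most $\delta$ if $c_1$ is a large enough absolute constant.

With this choice, $D$, $R$, $\Lambda^2$ and $\log(n/\tau)$ are all $O(L)$, and $\tau^{-2}=O(L^5/\eps^4)$. There are $O(L^5/\eps^4)$ calls to Algorithm~\ref{alg:prune}. Each calls $\Field$ $O(L^3)$ times, and each call to $\Field$ makes $O(L^{10}/\eps^4)$ queries. The product is $O(L^{18}/\eps^8)$. The classical work consists of $\poly(L/\eps)$ vector operations, matrix--vector products and entrywise matrix updates in dimension $N$.
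\end{proof}

\subsection{Testing and prediction}

\begin{corollary}\label{cor:test}
For $k=2$, every property $\mathcal H$ and all $0\le\eps_1<\eps_2\le1$, Problem~\ref{prob:test} can be solved with probability $1-\delta$ using the queries of Theorem~\ref{thm:main} with $\eps=(\eps_2-\eps_1)/3$.
\end{corollary}
\begin{proof}
By the triangle inequality, $|d(\widetilde H,\mathcal H)-d(H,\mathcal H)|\le\eps$. Accept if and only if $d(\widetilde H,\mathcal H)\le(\eps_1+\eps_2)/2$.
\end{proof}

\begin{corollary}\label{cor:predict}
Suppose that $\widetilde H$ satisfies the conclusions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[$(a)$] The ground energies of $H$ and $\widetilde H$ differ by at most $\eps n$. The same holds for the free energies $-\beta^{-1}\ln\Tr e^{-\beta H}$ and $-\beta^{-1}\ln\Tr e^{-\beta\widetilde H}$, for every $\beta>0$.
\item[$(b)$] Let $O=\frac1n\sum_iO_i$, where $O_i$ acts on qubit $i$ and $\opn{O_i}\le1$. Then for all $t$,
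\[
\opn{e^{iHt}Oe^{-iHt}-e^{i\widetilde Ht}Oe^{-i\widetilde Ht}}\le\eps e^{4|t|}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Weyl's inequality, corresponding eigenvalues differ by at most $\eps n$. This gives $(a)$.

For $(b)$ we may take $t\ge0$. Put $\Lip(Q)=\max_\mu\opn{[\sigma_\mu,Q]}$ and $O(s)=e^{iHs}Oe^{-iHs}$. The Jacobi identity gives
\[
\tfrac{d}{ds}[\sigma_\mu,O(s)]=i\big[H,[\sigma_\mu,O(s)]\big]+i\big[[\sigma_\mu,H],O(s)\big].
\]
The first term generates a unitary conjugation, which preserves the norm. The operator $[\sigma_\mu,H]$ is a combination of Pauli strings on at most two qubits, with coefficients of $\ell_1$ norm at most $2$. So the second term has norm at most $4\Lip(O(s))$. Since $\Lip(O)\le2/n$, Gr\"onwall's inequality gives $\Lip(O(s))\le2e^{4s}/n$.

Next, expand $[\sigma_\mu\sigma_\nu,Q]=\sigma_\mu[\sigma_\nu,Q]+[\sigma_\mu,Q]\sigma_\nu$ and apply \eqref{eq:CS} to both terms. For every operator $Q$ this gives
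\[
\opn{[H-\widetilde H,Q]}\le N\big(\norm{h-\widetilde h}_\infty+\opn{J-\widetilde J}\big)\Lip(Q)\le\tfrac32\eps n\Lip(Q).
\]
By Duhamel's formula, the quantity in $(b)$ is at most $\int_0^t\opn{[H-\widetilde H,O(s)]}\,ds\le\int_0^t3\eps e^{4s}ds\le\eps e^{4t}$.
\end{proof}

\section{Lower bounds}

An \emph{$r$-round algorithm with budgets $T_1,\dots,T_r$} has any number of $n$-qubit registers and ancillas. In round $l$ it applies $U(t_a)$ to register $a$, for all $a$ in parallel. The real numbers $t_a$ may depend on earlier measurement outcomes, and satisfy $\sum_a|t_a|\le T_l$. Before, between and after the rounds, it applies arbitrary operations that do not depend on $H$. In particular, any non-adaptive collection of single-query experiments is a one-round algorithm.

An $r$-round algorithm of total evolution time $T$ has all budgets at most $T$. When the number of rounds is unrestricted, we may instead assume $\sum_lT_l\le T$. Indeed, cutting the evolutions into equal short slices, one per round, approximates the algorithm to any accuracy.

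We defer all measurements, so the state is pure and the times are read from a control register. Throughout this section, algorithms must succeed with probability at least $2/3$ and $n$ is sufficiently large.

\subsection{Adaptivity is necessary for learning}

The Hamiltonians $H_v$ of \eqref{eq:CW} have strength below $1$. Label computational basis states by their $Z$-eigenvalues $z\in\{\pm1\}^n$. Then $H_v$ is diagonal, with entries
\[
H_v(z)=\frac{\ip vz^2-n}{2n}.
\]
Let $f_v=\sum_{X\subseteq[n]}\widehat f_X\prod_{i\in X}v_i$ be a vector-valued function of $v$. Its \emph{level} $m$ is the part with $|X|=m$. We write $\norm f^2=\E_v\norm{f_v}^2$ for uniform $v$, and
\[
\Inf(f)=\sum_X|X|\,\norm{\widehat f_X}^2=\frac14\sum_i\E_v\norm{f_v-f_{v^i}}^2,\qquad\G(f)=\sqrt{1+\Inf(f)},
\]
where $v^i$ is $v$ with its $i$th sign flipped. The state $\psi_v$ of an algorithm run on $H_v$ is such a function. Initially $\G(\psi)=1$, and operations that do not depend on $H$ preserve $\G(\psi)$.

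\begin{lemma}\label{lem:uncert}
Let $v$ be uniform, and let $z\in\{\pm1\}^n$ be the outcome of a fixed measurement on the unit vector $\psi_v$. Then $\E\ip vz^2\le4n\,\G(\psi)^2$.
\end{lemma}
\begin{proof}
After applying an isometry, we may assume that $z$ is read from an $n$-qubit register. Define $(Mf)_v=n^{-1/2}\sum_iv_iZ_if_v$, with $Z_i$ acting on that register. Then $M=M_-+M_+$, where $M_+$ is the adjoint of $M_-$ and
\[
\widehat{(M_-f)}_X=n^{-1/2}\sum_{i\notin X}Z_i\widehat f_{X\cup\{i\}} .
\]
Cauchy--Schwarz gives $\norm{M_-f}^2\le\Inf(f)$. Consequently,
\begin{equation}\label{eq:ladder}
M_\pm\text{ maps level $m$ to level $m\pm1$, with norm at most }\sqrt{m+1}.
\end{equation}
So $\E\ip vz^2/n=\norm{M\psi}^2\le4\G(\psi)^2$.
\end{proof}

\begin{lemma}\label{lem:growth}
A round with budget $T$ multiplies $\G(\psi)$ by at most $1+3T$.
\end{lemma}
\begin{proof}
The round applies a diagonal unitary $U_v$. On a basis state with times $t_a$ and register contents $z^a$, its phase is $-\sum_at_aH_v(z^a)$. Flipping $v_i$ changes this phase by at most
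\[
\frac2{\sqrt n}\sum_a|t_a|\Big(\frac{|\ip v{z^a}|}{\sqrt n}+1\Big).
\]
Consider the measurement that reads the times, picks $a$ with probability proportional to $|t_a|$ (arbitrarily if all times vanish), and outputs $z=z^a$. By Jensen's inequality and Lemma~\ref{lem:uncert},
\[
\frac14\sum_i\E_v\norm{(U_v-U_{v^i})\psi_v}^2\le T^2\,\E\Big(\frac{|\ip vz|}{\sqrt n}+1\Big)^2\le9T^2\G(\psi)^2 .
\]
Since $\norm{U_v\psi_v-U_{v^i}\psi_{v^i}}\le\norm{\psi_v-\psi_{v^i}}+\norm{(U_v-U_{v^i})\psi_v}$, Minkowski's inequality shows that $\sqrt{\Inf(\psi)}$ grows by at most $3T\G(\psi)$. The map $s\mapsto\sqrt{1+s^2}$ is increasing and $1$-Lipschitz on $s\ge0$, so $\G(\psi)$ grows by at most the same amount.
\end{proof}

\begin{theorem}\label{thm:lblearn}
An algorithm that solves Problem~\ref{prob:learn} for $k=2$ and $\eps=1/10$ has budgets satisfying
\[
\prod_{l=1}^r(1+3T_l)\ge\sqrt{n/10}.
\]
In particular, its total evolution time is at least $\frac13\big((n/10)^{1/(2r)}-1\big)$, and is $\Omega(\log n)$ for any number of rounds.
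\end{theorem}
\begin{proof}
Run the learner on $H_v$ and let $z$ maximize $\langle z|\widetilde H|z\rangle$. If $\opn{\widetilde H-H_v}\le n/10$, then $H_v(z)\ge H_v(v)-n/5$, which means $\ip vz^2\ge3n^2/5$. So $\E\ip vz^2\ge2n^2/5$. By Lemma~\ref{lem:uncert}, the final state has $\G(\psi)^2\ge n/10$. Lemma~\ref{lem:growth} now gives the displayed inequality. The last two claims follow from $T_l\le T$ and from $1+s\le e^s$, respectively.
\end{proof}

\subsection{Adaptivity is necessary for testing}

\begin{theorem}\label{thm:lbtest}
There is a property $\mathcal H$ such that every $r$-round algorithm for Problem~\ref{prob:test}, with $k=2$, $\eps_1=0$ and $\eps_2=1/10$, has total evolution time $T$ satisfying $(1+3T)^{r+1}=\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
\textbf{The property.} A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. By the Gilbert--Varshamov bound, there is a linear code $\mathcal C\subseteq\{\pm1\}^n$ with $|\mathcal C|\le2^{n/2}$ and dual distance above $n/10$. Every polynomial of degree at most $n/10$ has the same mean on $\mathcal C$ as on the whole cube. Let $\mathcal H=\{H_c:c\in\mathcal C\}$.

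With probability $1-o(1)$, a uniform $v$ has $|\ip vc|\le0.8n$ for all $c\in\mathcal C$. In that case $\opn{H_v-H_c}\ge H_v(v)-H_c(v)\ge0.18n$. So a tester distinguishes, with constant advantage, a uniform $v\in\mathcal C$ from a uniform $v\in\{\pm1\}^n$. Let $\pi$ be either distribution, and write $\norm f_\pi^2=\E_{v\sim\pi}\norm{f_v}^2$.

\textbf{A low-degree approximation.} Put $b=\lfloor n/20\rfloor-2$. If $f$ has degree at most $b+2$, then $\norm f_\pi=\norm f$. Let $\chi$ be the operator that multiplies level $m$ by $\max\{0,1-m/b\}$. We bound the error $e=\psi-\chi\psi$ in the norm $\norm\cdot_\pi$. It is zero initially, and operations that do not depend on $H$ preserve its norm.

Write round $l$ as $\psi(s)=\exp(-isK)\psi(0)$ for $s\in[0,1]$. Here $K=\frac12\sum_at_a\big((M^{(a)})^2-1\big)$, and $M^{(a)}$ is the operator $M$ on register $a$. Decompose $K=K_-+K_0+K_+$ into parts that change the level by $-2$, $0$ and $2$. By \eqref{eq:ladder}, $K_\pm$ has norm at most $T(m+2)/2$ on level $m$.

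The part $K_0$ commutes with $\chi$. On level $m$, the commutator $[K_\pm,\chi]$ equals $K_\pm$ times a scalar of absolute value at most $2/b$, and this scalar vanishes for $m\ge b+2$. So $[K,\chi]\psi$ has degree at most $b+2$. Writing $\psi^{=m}$ for level $m$ of $\psi$, we get
\[
\norm{[K,\chi]\psi}_\pi=\norm{[K,\chi]\psi}\le\frac{2T}b\Big(\sum_{m<b+2}(m+2)^2\norm{\psi^{=m}}^2\Big)^{1/2}=O\Big(\frac{T\,\G(\psi)}{\sqrt n}\Big).
\]
During the round, $\frac{d}{ds}e=-iKe-i[K,\chi]\psi$. The operator $K$ acts as a Hermitian matrix for each $v$ separately, so the first term preserves $\norm e_\pi$. By Lemma~\ref{lem:growth}, $\G(\psi)\le(1+3T)^l$ throughout round $l$. Summing over the rounds, at the end we have
\[
\norm e_\pi=O\big((1+3T)^{r+1}/\sqrt n\big)
\]
for both choices of $\pi$.

\textbf{Conclusion.} Let $P$ be the projection onto acceptance. The acceptance probability under $\pi$ is $\norm{P\psi}_\pi^2$. Since $P\chi\psi$ has degree at most $b$, the number $\norm{P\chi\psi}_\pi$ is the same for both distributions. So the square roots of the two acceptance probabilities differ by $O((1+3T)^{r+1}/\sqrt n)$. For a tester, this difference is $\Omega(1)$.
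\end{proof}

\subsection{Both hypotheses are necessary}\label{sec:hyp}

The last two bounds use the hybrid argument~\cite{BBBV} and allow any number of rounds. The first shows that Theorem~\ref{thm:main} fails for every locality above two.

\begin{theorem}\label{thm:kbody}
Fix $k\ge3$. For $k$-local Hamiltonians of strength at most $1$, distinguishing $H=0$ from $d(H,0)\ge1/k$ requires total evolution time $\Omega(n^{k/2-1})$. The same bound holds for Problem~\ref{prob:learn} with $\eps<1/(2k)$.
\end{theorem}
\begin{proof}
For uniform $v$, let
\[
H^{(k)}_v=\binom{n-1}{k-1}^{-1}\sum_{|X|=k}\ \prod_{i\in X}v_iZ_i .
\]
It has strength $1$ and operator norm $n/k$. For every fixed $z$,
\[
\E_vH^{(k)}_v(z)^2=\binom nk\binom{n-1}{k-1}^{-2}=:\theta^2=\Theta(n^{2-k}).
\]
Apply Minkowski's inequality to the phase of round $l$ on each basis state. This shows that the unitary $U_v$ of that round satisfies $\E_v\norm{(U_v-I)\phi}^2\le T_l^2\theta^2$ for every fixed unit vector $\phi$. Take for $\phi$ the states of the run on $H=0$ and add up the errors. The final states on $H^{(k)}_v$ and on $0$ are then at expected distance at most $\theta\sum_lT_l$. Distinguishing them requires $\sum_lT_l=\Omega(1/\theta)$. A learner with $\eps<1/(2k)$ distinguishes the two cases.
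\end{proof}

The second shows that bounded strength cannot be replaced by the operator-norm normalization of~\cite{ADE}, which in our units is $\opn H\le n$.

\begin{theorem}\label{thm:SK}
Let $n$ be even. Learning all $2$-local Hamiltonians with $\opn H\le n$ to error $d(H,\widetilde H)\le1/100$ requires total evolution time $\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
For independent uniform signs $s_{ij}$, let $H^s=n^{-1/2}\sum_{i\le n/2<j}s_{ij}Z_iZ_j$. By Hoeffding's inequality and a union bound over basis states, $\opn{H^s}\le n$ except with probability $2^{n+1}e^{-2n}$.

Suppose that $s$ and $s'$ differ in $m_i\le n/2$ places in row $i$. Choose $z_j$ uniformly for $j>n/2$, and then choose each $z_i$ with $i\le n/2$ to make the contribution of its row to $H^s(z)-H^{s'}(z)$ nonnegative. Khintchine's inequality $\E|\sum_jc_jz_j|\ge\norm c_2/\sqrt2$ gives
\[
\opn{H^s-H^{s'}}\ge n^{-1/2}\sum_i\sqrt{2m_i}\ge\frac2n\sum_im_i .
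\]
Run the learner on $H^s$, and choose $s'$ with $H^{s'}$ closest to its output. If the learner succeeds, then $\opn{H^s-H^{s'}}\le n/50$, so $s'$ agrees with $s$ on at least $96\%$ of the $n^2/4$ signs. Hence some sign is guessed correctly with probability at least $0.63$.

Flipping one sign changes $H^s$ by $2/\sqrt n$ in operator norm. For total evolution time $T$, it therefore changes the final state by at most $2T/\sqrt n$. No sign can be guessed with probability above $1/2+T/\sqrt n$, and so $T\ge0.13\sqrt n$.
\end{proof}

\end{document}
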